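# The Resolution Limit of Multi-snapshot Spectral Estimation with Independent Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under worst-case noise of level $\sigma$, a cluster of $n$ point sources with incoherent amplitude vectors can be resolved down to a separation of order $\sigma^{1/n}/\Omega$, where $\Omega$ is the cut-off frequency. We ask what this limit becomes when the amplitudes are known to be statistically independent. For non-Gaussian amplitudes we prove a resolution of order $\sigma^{1/p}/\Omega$ in every dimension and determine the optimal exponent $p$ exactly. If the sources share one unknown law, then $p$ is $n$ times the optimal success probability in the secretary problem, so that $p=n/e+O(1)$. If their laws may differ, then $p=n/2+O(1)$. The worst clusters are nested over many scales, whereas evenly spaced clusters have exponent $1$. For Gaussian sources of unknown powers, the exponent remains $n$.

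## 1. Introduction

Multi-snapshot spectral estimation seeks the common locations of $n$ point sources from $T$ band-limited measurements with varying amplitudes. Liu, Yu, Sabet, Pelkmans and Ammari [1] proved that the sparsest fit to the data resolves the sources when their minimum separation satisfies

$$d_{\min}\gtrsim \frac1\Omega\Big(\frac{\sigma}{\sigma_{\infty,\min}(\mathbf A^\top)}\Big)^{1/n}.$$

Here $\sigma_{\infty,\min}(\mathbf A^\top)$ measures the incoherence of the amplitude matrix $\mathbf A$. They also showed that the exponent $n$ cannot be improved, whatever the number of snapshots.

Their example of an incoherent matrix has independent random entries. However, their reconstruction does not use independence, and the competing amplitudes in their lower bound are linear mixtures of the true ones. This suggests the following question.

> *What is the resolution limit if the reconstruction is told that the amplitudes are independent, but not what their laws are?*

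### 1.1 Our contribution and related work

Let $\beta=1$ if the sources are known to share one law, and $\beta=2$ if their laws may differ. Define

$$p_\beta(n)=\max_{1\le m\le n-1}\ \sum_{l=m}^{n-1}\ \prod_{i=m}^{l-1}\frac{\beta i}{\beta i+1}.\tag{1.1}$$

Theorem 2.1 shows that, with enough snapshots, non-Gaussian sources are resolved once

$$d_{\min}\gtrsim \Omega^{-1}\sigma^{1/p_\beta(n)}.$$

The location error is then $O(\Omega^{-1}\mathrm{SRF}^{p_\beta(n)-1}\sigma)$, where $\mathrm{SRF}=\pi/(\Omega d_{\min})$ is the super-resolution factor. Theorem 2.3 shows that no method improves either exponent. The first values are as follows.

| $n$ | 2 | 3 | 4 | 5 | 10 | large $n$ |
|---|---|---|---|---|---|---|
| one snapshot [4, 5] | 3 | 5 | 7 | 9 | 19 | $2n-1$ |
| incoherent amplitudes [1] | 2 | 3 | 4 | 5 | 10 | $n$ |
| independent, $p_2(n)$ | 1 | 5/3 | 11/5 | 93/35 | ≈ 5.11 | $n/2+O(1)$ |
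| i.i.d., $p_1(n)$ | 1 | 3/2 | 11/6 | 13/6 | ≈ 3.99 | $n/e+O(1)$ |

The best multi-snapshot bounds we know of amplify the noise by $\mathrm{SRF}^{n-1}$. They include [1], the analysis of ESPRIT in [2], and its recent sharpening by Huang and Liu [3]. These results assume only that $\mathbf A$ is well conditioned. Our gain comes from the stronger prior information.

Using independence for resolution is an established idea. It underlies fluctuation imaging [7], localization by independent component analysis [8, 11], and higher-order direction finding [9]. A Fisher information analysis for two blinking emitters is given in [10]. Noiseless identifiability of non-Gaussian linear mixtures is classical [12, Chapter 10]. To our knowledge, the resolution exponent for $n$ sources under worst-case noise has not been determined.

Our proofs borrow the following ideas.

- The elimination of ridge functions by finite differences comes from the Darmois–Skitovich theorem [12].
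- Products of distances govern moment comparison for free weights [14] and for equal weights [13].
- For $\beta=2$, our deformation of the sources follows a Prony curve [15].
- Our coupling is triangular, in the spirit of the Knothe–Rosenblatt rearrangement.
- The linear programming view of the secretary problem appears in [18].

The new elements are a trade-off between linear filtering and statistical separation, and a coupling which shows that this trade-off is optimal.

### 1.2 Organization of the paper

Sections 2 and 3 state the results in one and several dimensions. Section 4 develops the main inequality. Sections 5 and 6 prove the upper bounds. Appendix A proves the lower bounds, and Appendix B contains two auxiliary estimates.

## 2. One-dimensional case

### 2.1 Problem setting

Let $n\ge2$, and let $\mathcal O$ be an interval of length $c_0n\pi/(2\Omega)$ with $c_0\ge1$. Consider distinct points $y_1,\dots,y_n\in\mathcal O$ with minimum separation $d_{\min}$, and a real matrix $\mathbf A=(a_{j,t})$. With $\mu_t=\sum_j a_{j,t}\delta_{y_j}$, the measurements are

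$$\mathbf Y_t(\omega)=\mathcal F[\mu_t](\omega)+\mathbf W_t(\omega)=\sum_{j=1}^n a_{j,t}e^{\mathrm i y_j\omega}+\mathbf W_t(\omega),\qquad |\omega|\le\Omega,\ 1\le t\le T.\tag{2.1}$$

Let $0<\sigma\le1$, and let $\|\cdot\|_\infty$ be the supremum norm on $[-\Omega,\Omega]$. The noise may depend on the amplitudes and is subject only to

$$\frac1T\sum_{t=1}^T\|\mathbf W_t\|_\infty^2<\sigma^2.\tag{2.2}$$

This covers the uniform bound used in [1],

$$\max_t\|\mathbf W_t\|_\infty<\sigma.\tag{2.3}$$

Let $P_1,\dots,P_n$ be laws on $\mathbb R$ with characteristic functions $\varphi_1,\dots,\varphi_n$. We call $\mathbf A$ *$\varepsilon$-independent* with these laws if

$$\Big|\frac1T\sum_{t=1}^T e^{\mathrm i\sum_j\xi_ja_{j,t}}-\prod_{j=1}^n\varphi_j(\xi_j)\Big|\le\varepsilon\qquad\text{whenever }\max_j|\xi_j|\le\frac1\sigma.\tag{2.4}$$

By Lemma B.2, independent entries $a_{j,t}\sim P_j$ with finite means satisfy (2.4) with probability at least $1-1/T$, for $\varepsilon=C\sqrt{\log(2T/\sigma)/T}$.

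Let $\mathcal A_2$ be the set of matrices satisfying (2.4) for some laws. Let $\mathcal A_1$ be the set of those satisfying it for some identical laws. The recovery problem is:

$$\text{find }\ \widehat y_1,\dots,\widehat y_n\in\mathcal O,\ \ \widehat{\mathbf A}\in\mathcal A_\beta\quad\text{such that}\quad \frac1T\sum_{t=1}^T\Big\|\mathcal F\Big[\sum_j\widehat a_{j,t}\delta_{\widehat y_j}\Big]-\mathbf Y_t\Big\|_\infty^2<\sigma^2.\tag{2.5}$$

The $\widehat y_j$ need not be distinct, and the laws of $\widehat{\mathbf A}$ are arbitrary.

Throughout, point masses count as Gaussian. Positive constants $c,C$ depend only on $n$, $c_0$ and the true laws, and may change from line to line.

### 2.2 Main results

**Theorem 2.1.** *Let $\beta\in\{1,2\}$. Suppose that $\mathbf A$ is $\varepsilon$-independent with non-Gaussian laws, which are identical if $\beta=1$, and that $\varepsilon\le\sigma$. There are constants $C_1,C_2$ such that, if*

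$$d_{\min}\ge\frac{C_1}{\Omega}\,\sigma^{1/p_\beta(n)},\tag{2.6}$$

*then every solution of (2.5) satisfies, after reordering,*

$$|\widehat y_j-y_j|\le\frac{C_2}{\Omega}\,\mathrm{SRF}^{p_\beta(n)-1}\sigma<\frac{d_{\min}}2,\qquad 1\le j\le n.\tag{2.7}$$

For random amplitudes, the condition $\varepsilon\le\sigma$ is met with $T\ge C\sigma^{-2}\log(2/\sigma)$ snapshots.

*Remark.* For $\beta=2$ the number of sources is also recovered. A fit with fewer sources could be padded with zero rows at a repeated location, contradicting (2.7). For $\beta=1$ we assume that $n$ is known.

Theorem 2.1 follows from an estimate for each configuration. Let $d_{j,1}\le\dots\le d_{j,n-1}$ be the distances from $y_j$ to the other sources, and put

$$r_{j,k}=\prod_{l\le k}\frac{d_{j,l}}{d_{j,k}},\qquad s_{j,k}=\prod_{l>k}\Omega d_{j,l},\qquad \mathcal E=\max_j\ \min_{1\le k\le n-1}\ r_{j,k}^{-\beta}\Big(\frac{\sigma}{\Omega s_{j,k}}+\varepsilon d_{j,k}\Big).$$

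**Theorem 2.2.** *Let $\mathbf A$ be as in Theorem 2.1, but with arbitrary $\varepsilon\ge0$. If $\mathcal E\le c\,d_{\min}$, then every solution of (2.5) satisfies $\max_j|\widehat y_j-y_j|\le C\mathcal E$ after reordering.*

Suppose that the cluster has diameter at most $Ld_{\min}$. The choice $k=n-1$ gives

$$\mathcal E\le L^{\beta(n-2)}\big(\sigma/\Omega+\varepsilon Ld_{\min}\big).$$

For fixed $L$, such a cluster is therefore resolved at a separation of order $\sigma/\Omega$, from $O(\log(2/\sigma))$ random snapshots. This applies to evenly spaced clusters, which furnish the lower bound in [1].

### 2.3 Properties of $p_\beta(n)$

**The trade-off.** To locate $y_j$, our proof removes the $n-1-k$ farthest sources by a linear filter, at cost $1/s_{j,k}$. It separates the remaining sources through the distribution of the filtered data, at cost $1/r_{j,k}^\beta$. In the worst cluster, the distances are spread out so that no choice of $k$ is cheap. Lemma B.1 solves this optimization problem.

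**Identical laws.** For $\beta=1$ the product in (1.1) telescopes, and

$$p_1(n)=\max_{1\le m\le n-1}\ m\sum_{l=m}^{n-1}\frac1l=\frac ne+O(1).$$

The expression being maximized is $n$ times the success probability of the secretary rule that rejects the first $m$ of $n$ candidates [17]. For the optimal $m$, the worst cluster has a core of $m+1$ sources at scale $d_{\min}$. The remaining sources lie at distances of order $\Omega^{-1}(\Omega d_{\min})^{m/l}$, for $m<l<n$.

**Different laws.** For $\beta=2$ the product in (1.1) lies between $\sqrt{(2m-1)/(2l-1)}$ and $\sqrt{m/l}$. Hence the sum is at most $1+2\sqrt{mn}-2m\le 1+n/2$. Taking $m=\lceil n/4\rceil$ gives $p_2(n)=n/2+O(1)$.

### 2.4 Lower bound for the resolution estimate

Let $P$ be the law of a sum $a^g+a^b+a^c$ of independent variables, where:

- $a^g$ is a centred Gaussian with positive variance;
- $a^b$ is bounded;
- $a^c$ is compound Poisson with bounded jumps.

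The last two may vanish. Thus $P$ can be any bounded law smoothed by an arbitrarily narrow Gaussian. When $\beta=2$ we require $a^b=0$, so that the convolution powers $P^{*w}$ exist for all $w>0$.

**Theorem 2.3.** *Let $0<\delta\le c/\Omega$, $0<\tau\le3$ and $T\ge1$. There are configurations $\{y_j\}$ and $\{\widehat y_j\}$ in $\mathcal O$, and jointly distributed random matrices $\mathbf A$ and $\widehat{\mathbf A}$, with the following properties.*

1. *The first configuration has minimum separation $2\delta$, and the second has minimum separation at least $\delta$. Some $\widehat y_j$ is at distance $\tau\delta$ from the first configuration.*
2. *Each matrix has independent entries, with $a_{j,t}\sim P$ and $\widehat a_{j,t}\sim P^{*w_j}$. Here $w_j=1$ if $\beta=1$, and $w_j\in[\frac1{10},2]$ if $\beta=2$.*
3. *With probability at least $0.9$, the differences $\mathbf W_t=\mathcal F[\widehat\mu_t]-\mathcal F[\mu_t]$ satisfy*

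$$\Big(\frac1T\sum_t\|\mathbf W_t\|_\infty^2\Big)^{1/2}<C\tau(\Omega\delta)^{p_\beta(n)},\qquad \max_t\|\mathbf W_t\|_\infty<Ce^{C\sqrt{\log T}}\,\tau(\Omega\delta)^{p_\beta(n)}.$$

On this event the two models produce the same data, so any estimate errs by at least $\tau\delta/2$ for one of them. Under (2.2), the choice $\tau=3$ shows that (2.6) is sharp up to a constant, for every $T$. The choice $\tau\asymp\sigma(\Omega\delta)^{-p_\beta(n)}$ shows the same for (2.7).

Under the uniform bound (2.3), both exponents remain sharp whenever $\log T=o(\log^2(1/\sigma))$. This includes every polynomial number of snapshots.

Thus $p_\beta(n)$ is the best exponent valid for all non-Gaussian laws. We do not claim that it is optimal for each individual law, such as a law with atoms.

### 2.5 Comparison with the Gaussian case

**Proposition 2.4.** *Let $P=\mathcal N(0,1)$ and $\tau=3$. Theorem 2.3 holds with $p_2(n)$ replaced by $n$, and with $p_1(n)$ replaced by $\lceil n/2\rceil$. The configurations may be taken to have diameter at most $C\delta$.*

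For Gaussian sources of unknown powers, the exponent $n$ of [1] is therefore optimal even when independence is known. For Gaussian sources of equal power we prove only this lower bound.

## 3. Multi-dimensional case

Let $\mathcal O\subset\mathbb R^d$ be a ball of radius $c_0n\pi/(4\Omega)$. In (2.1) and (2.5), replace $y_j\omega$ by $\mathbf y_j\cdot\boldsymbol\omega$, with $\|\boldsymbol\omega\|_2\le\Omega$. Distances are Euclidean.

**Theorem 3.1.** *Theorems 2.1 and 2.3 hold in $\mathbb R^d$ with the same exponents and with constants that also depend on $d$.*

## 4. Approximation by sums of ridge functions

In this section, Section 5 and Appendix A, we rescale space and frequency so that $\Omega=2c_0n$. Then $\mathcal O$ has length $\pi/4<1$, and powers of $\Omega$ are absorbed into the constants.

### 4.1 Notation and preliminaries

On an interval around $0$ where a characteristic function $\varphi$ does not vanish, let $\psi$ be its continuous logarithm with $\psi(0)=0$. Write $\Delta_hg(t)=g(t+h)-g(t)$. For smooth $g$,

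$$\Delta_{h_1}\cdots\Delta_{h_m}g(0)=h_1\cdots h_m\int_{[0,1]^m}g^{(m)}\Big(\sum_it_ih_i\Big)\,dt.\tag{4.1}$$

We use Marcinkiewicz's theorem in its local form [12, Chapter 1]: *if $\psi$ is a polynomial near $0$, then the law is Gaussian.*

**Lemma 4.1.** *Let $\psi$ come from a non-Gaussian law. For every $m\ge1$ and every small $u_0>0$, there is a complex-valued $\chi\in C_c^\infty(-u_0,u_0)$ such that*

$$g_m(t)=\int\psi(u+t)\chi(u)\,du$$

*is smooth near $0$ and satisfies $g_m^{(m)}(0)=1$.*

*Proof.* Since $\psi$ is not a polynomial on $(-u_0,u_0)$, its $m$-th distributional derivative is nonzero there. Choose $\chi$ whose pairing with this derivative is $1$. ∎

The next lemma converts a product estimate at one well-chosen source into an estimate for all the sources. Put $q(z)=\prod_l(z-y_l)$ and $\widehat q(z)=\prod_l(z-\widehat y_l)$. Then

$$\frac{\widehat q(z)}{q(z)}=1+\sum_l\frac{b_l}{z-y_l},\qquad b_l=\frac{\widehat q(y_l)}{q'(y_l)}.\tag{4.2}$$

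The $b_l$ are the classical Weierstrass corrections.

**Lemma 4.2.** *Choose $j$ with $|b_j|=b:=\max_l|b_l|$. For every $\rho>0$,*

$$\prod_{l=1}^n\min\Big(1,\frac{|\widehat y_l-y_j|}{\rho}\Big)\ge\frac{c\,b}{b+\rho}\prod_{l\ne j}\min\Big(1,\frac{|y_l-y_j|}\rho\Big).\tag{4.3}$$

*Moreover, if $b<d_{\min}/(2n)$, then $|\widehat y_l-y_l|\le2b$ for all $l$ after reordering.*

*Proof.* We may assume $b>0$. Let $\langle\cdot\rangle$ denote the mean over the circle $|z-y_j|=\rho$. Since $\langle|z-y_l|^{-1/2}\rangle\le C\rho^{-1/2}$, formula (4.2) gives

$$\langle|\widehat q/q|^{1/2}\rangle\le1+C\sqrt{b/\rho}.$$

By concavity of the logarithm, $F=(z-y_j)\widehat q/q$ satisfies $\exp\langle\log|F|\rangle\le C(b+\rho)$.

By Jensen's formula, $b=|F(y_j)|$ equals $\exp\langle\log|F|\rangle$ times the product on the left of (4.3), divided by the product on the right. This proves (4.3).

If $b<d_{\min}/(2n)$, then on each circle $|z-y_l|=2b$ we have

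$$\Big|\frac{\widehat q}{q}-1\Big|\le\frac12+\frac{(n-1)b}{d_{\min}-2b}<1.$$

By Rouché's theorem, each of these disjoint circles encloses exactly one root of $\widehat q$. ∎

### 4.2 The main inequality

**Theorem 4.3.** *Let $\mathbf A$ be as in Theorem 2.2, and consider any solution of (2.5). Fix $j$ and $k$, and put $\rho=d_{j,k}$ and $\eta=\varepsilon+\sigma/(\rho s_{j,k})$. Then*

$$r_{j,k}^{\beta-1}\prod_{l=1}^n\min\Big(1,\frac{|\widehat y_l-y_j|}{\rho}\Big)\le C\eta.\tag{4.4}$$

*Proof.* The left side is at most $1$, so we may assume that $\eta$ is below a small constant. Translate so that $y_j=0$. Call $y_j$ and its $k$ nearest neighbours *near*, and the other sources *far*.

**Step 1: filtering.** For a real trigonometric polynomial $f(x)=\sum_{|m|\le n}f_me^{\mathrm imx}$, write $\|f\|=\sum_m|f_m|$. By (2.2) and (2.5),

$$\frac1T\sum_t\Big|\sum_la_{l,t}f(y_l)-\sum_l\widehat a_{l,t}f(\widehat y_l)\Big|\le2\sigma\|f\|.$$

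If $\sigma\|f\|\le1$, applying (2.4) to both matrices gives

$$\Big|\prod_l\varphi_l(f(y_l))-\prod_l\widehat\varphi_l(f(\widehat y_l))\Big|\le2\sigma\|f\|+2\varepsilon.\tag{4.5}$$

Define

$$Q(x)=\prod_{y_l\text{ far}}\frac{\sin(y_l-x)}{\sin y_l},\qquad X(x)=\frac{\sin x}\rho,\qquad f_\xi=\xi_0+\xi_1Q+\xi_2QX.$$

Then $Q(0)=1$, and $Q$ vanishes at the far sources. Both $Q$ and $QX$ are bounded by $C$ at all true sources. Moreover, $\|f_\xi\|\le C|\xi|/(\rho s_{j,k})$.

Choose a constant $u_0>0$ so small that $|\varphi_l(f_\xi(y_l))|\ge\frac12$ for all $l$ and all $|\xi|\le3u_0$. By (4.5), the ratio of the two products is $1+O(\eta)$ on this ball. In particular, no factor vanishes there. Taking continuous logarithms,

$$\Big|\sum_l\psi_l(f_\xi(y_l))-\sum_l\widehat\psi_l(f_\xi(\widehat y_l))\Big|\le C\eta,\qquad|\xi|\le3u_0.\tag{4.6}$$

**Step 2: the case $\beta=2$.** Set $\xi_0=0$. The far sources contribute nothing to (4.6). A true or recovered source at $x$ contributes a function of $\xi_1+\xi_2X(x)$. This function is annihilated by the finite difference in $(\xi_1,\xi_2)$ with step

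$$\frac{h\,(-X(x),\,1)}{1+|X(x)|},$$

where $0<h\le u_0/(2n)$ is a small constant.

Apply these differences for the $n$ recovered sources and the $k$ near sources other than $y_j$. Only the term $\psi_j(\xi_1)$ can survive. We obtain

$$|\Delta_{h_1}\cdots\Delta_{h_{n+k}}\psi_j(u)|\le C\eta,\qquad|u|\le u_0,$$

where the step $h_i$ belonging to $x$ satisfies $c\,h\min(1,|x|/\rho)\le|h_i|\le h$.

Integrate against the function $\chi$ of Lemma 4.1 with $m=n+k$. If $h$ is small enough, the integral in (4.1) has modulus at least $\frac12$. Hence $\prod_i|h_i|\le C\eta$. The $k$ near sources contribute the factor $r_{j,k}$, and (4.4) follows.

**Step 3: the case $\beta=1$.** Now $\psi_l=\psi$ and $\widehat\psi_l=\widehat\psi$. Taking $\xi_1=\xi_2=0$ in (4.6) gives

$$|\psi-\widehat\psi|\le C\eta\quad\text{on }[-3u_0,3u_0].\tag{4.7}$$

Fix a unit vector $\theta\in\mathbb R^2$ and put $R=\theta_1Q+\theta_2QX$.

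We first bound the values $R(\widehat y_l)$. The true law is not a point mass, so $\operatorname{Re}\psi(u_*)<0$ for some $u_*\in(0,u_0)$. If $|R(\widehat y_l)|$ is large, apply (4.6) to $f=u_*R/R(\widehat y_l)$. The first sum is then close to $0$. Since $\operatorname{Re}\widehat\psi\le0$, the second sum has real part at most $\operatorname{Re}\psi(u_*)+C\eta$. This is impossible for small $\eta$. Therefore

$$\nu=\sum_l\delta_{R(y_l)}-\sum_l\delta_{R(\widehat y_l)}$$

is supported in $[-M,M]$ for a constant $M\ge1$. By (4.6) and (4.7),

$$\Big|\int\psi(u+vx)\,d\nu(x)\Big|\le C\eta,\qquad|u|\le u_0,\quad|v|\le u_0/M.\tag{4.8}$$

Next we bound $D=\max_{0\le m<2n}|\int x^m\,d\nu|$. The measure $\nu$ has mass zero and at most $2n$ atoms. Newton interpolation at these atoms shows that, for smooth $G$,

$$\Big|\int G\,d\nu\Big|\le CD\,\|G\|_{C^{2n}[-M,M]}.\tag{4.9}$$

For $1\le m<2n$, let $G_m(x)=h^{-m}\Delta_{hx}^mg_m(0)$. By (4.1), $G_m\to x^m$ in $C^{2n}[-M,M]$ as $h\to0$. Fix a constant $h\le u_0/(2nM)$ so small that (4.9) gives $|\int(G_m-x^m)\,d\nu|\le D/2$.

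Each $G_m$ is a linear combination of the functions $g_m(vx)$ with $v=0,h,\dots,mh$. Thus (4.8) gives $|\int G_m\,d\nu|\le C\eta$. It follows that $D\le C\eta$.

By Newton's identities, the coefficients of $\prod_l(z-R(y_l))$ and $\prod_l(z-R(\widehat y_l))$ differ by at most $C\eta$. The first polynomial vanishes at $z=R(0)=\theta_1$, so

$$\prod_l\big|\theta_1(1-Q(\widehat y_l))-\theta_2Q(\widehat y_l)X(\widehat y_l)\big|\le C\eta.$$

This holds for every unit vector $\theta$. Choose $\theta$ at angle at least $\pi/(2n)$ from the kernel of each nonzero linear form in the product. Then

$$\prod_l\big(|1-Q(\widehat y_l)|+|Q(\widehat y_l)X(\widehat y_l)|\big)\le C\eta.$$

Since $|1-Q|+|QX|\ge\min(1,|X|)$, this proves (4.4). ∎

## 5. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.2.* Choose $j$ as in Lemma 4.2, and let $k$ attain the minimum for this $j$ in the definition of $\mathcal E$. Take $\rho=d_{j,k}$. The product on the right of (4.3) is then $r_{j,k}$. Combining (4.3) with (4.4) gives

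$$\frac b{b+\rho}\le C\eta\,r_{j,k}^{-\beta}\le\frac{C\mathcal E}\rho.$$

We have $\mathcal E\le c\,d_{\min}\le c\rho$. For small $c$ it follows that $b\le C\mathcal E<d_{\min}/(2n)$. The second part of Lemma 4.2 completes the proof. ∎

*Proof of Theorem 2.1.* Fix $j$ and write $d_{j,l}=d_{\min}^{\lambda_l}$, so that $1\ge\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$. Then $r_{j,k}^\beta s_{j,k}\asymp d_{\min}^{E_k(\lambda)}$, where

$$E_k(\lambda)=\beta\sum_{l\le k}(\lambda_l-\lambda_k)+\sum_{l>k}\lambda_l.\tag{5.1}$$

By Lemma B.1, some $k$ has $E_k(\lambda)\le p_\beta(n)-1$. Since $\varepsilon\le\sigma$, we obtain

$$\mathcal E\le C\sigma\, d_{\min}^{1-p_\beta(n)}.$$

Under (2.6), this is an arbitrarily small multiple of $d_{\min}$ when $C_1$ is large. Theorem 2.2 now gives (2.7). ∎

## 6. Proof of Theorem 3.1

The lower bound follows by placing the sources on a line. For the upper bound we adapt the projection and pigeonhole argument of [1, 6].

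Fix $(d-1)\big(\binom n2+n\big)+1$ unit vectors, any $d$ of which are linearly independent. There is $c>0$ such that, for every $\mathbf u$, any $d$ of them include one with $|\mathbf v\cdot\mathbf u|\ge c\|\mathbf u\|_2$. Each pair of sources therefore has projected distance below $c\,d_{\min}$ in at most $d-1$ directions. At least $(d-1)n+1$ directions remain in which all projected distances are at least $c\,d_{\min}$.

For each remaining direction $\mathbf v$, restrict the data to the line $\mathbb R\mathbf v$. This gives a one-dimensional problem with the same matrices $\mathbf A$ and $\widehat{\mathbf A}$. For fixed $j$, Theorem 2.1 provides an index $l$ with

$$|\mathbf v\cdot(\widehat{\mathbf y}_l-\mathbf y_j)|\le C\Omega^{-1}\mathrm{SRF}^{p_\beta(n)-1}\sigma.$$

Some index $l$ occurs for $d$ directions. Then $\|\widehat{\mathbf y}_l-\mathbf y_j\|_2$ obeys the same bound with a larger constant. For large $C_1$ this bound is below $d_{\min}/2$, so different $j$ receive different $l$. ∎

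## Appendix A. Proofs of Theorem 2.3 and Proposition 2.4

We use the superposition principle [16, Theorem 8.2.1].

*Let $(\nu_\tau)_{0\le\tau\le3}$ be a weakly continuous family of probability measures on $\mathbb R^n$. Suppose that $\partial_\tau\nu_\tau+\operatorname{div}(V_\tau\nu_\tau)=0$ in distributions, where $V$ is Borel and $\int_0^3\!\int|V_\tau|^2\,d\nu_\tau\,d\tau<\infty$. Then there is a random absolutely continuous path with $Z(\tau)\sim\nu_\tau$ for every $\tau$ and $\dot Z=V_\tau(Z)$ almost everywhere.*

*Proof of Theorem 2.3.* Centre $\mathcal O$ at $0$. Write $N=n-1$ and $p=p_\beta(n)$, and index the sources by $0,\dots,N$. We deform the locations and laws continuously in $\tau$, and then construct amplitudes that follow the deformation while changing the data very little.

**Step 1: moving the sources.** Let $d_0=d_1=\delta$ and $d_{k+1}\ge Kd_k$ for $1\le k<N$, where $K\ge20$ is a large constant. For $0\le k\le N$, put

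$$s_k=\prod_{l>k}d_l,\qquad r_k=\prod_{l=1}^k\frac{d_l}{d_k}=\frac{s_0}{d_k^ks_k},\qquad\eta_k=\frac\delta{d_k}\,r_k^\beta.$$

Then $1=\eta_0=\eta_1\ge\eta_2\ge\dots\ge\eta_N$.

Start from $y_0=-\delta$, $y_k=d_k$ for $k\ge1$, and $w_j=1$. With $q(z)=\prod_j(z-y_j)$ and $\kappa=\delta w_1q'(y_1)^\beta$, solve

$$\dot y_j=\frac\kappa{w_jq'(y_j)^\beta},\qquad\dot w_j=-(\beta-1)\,w_j\dot y_j\sum_{l\ne j}\frac2{y_j-y_l}.\tag{A.1}$$

Then $y_1(\tau)=(1+\tau)\delta$. A residue computation shows that, for holomorphic $F$,

$$\dot w_jF(y_j)+w_j\dot y_jF'(y_j)=\kappa\operatorname*{Res}_{z=y_j}\frac{F\,(q')^{2-\beta}}{q^2}.\tag{A.2}$$

Summing all residues for $F=z^m$ gives

$$\sum_jw_jy_j^m\ \text{ is constant in }\tau,\qquad 0\le m\le\beta N.\tag{A.3}$$

To control the solution, set $x_j=y_j/d_j$. In these variables, $\dot x_j$ and $\dot w_j$ are $\eta_j$ times functions that depend smoothly on $x$, $w$ and the ratios $d_k/d_{k+1}$, $1\le k<N$. The factor $\eta_j$ is a monomial in these ratios.

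When all the ratios are zero, $x_j=w_j=1$ for $j\ge2$ and $x_1=1+\tau$. The other components are

$$\begin{aligned}&x_0=-x_1,&&w_0=w_1=1&&(\beta=1),\\&x_0=-1/x_1,&&w_1=2-w_0=2/(1+x_1^2)&&(\beta=2).\end{aligned}$$

The system is nonsingular along this trajectory. By continuous dependence on parameters, for large $K$ the solution of (A.1) exists on $[0,3]$, with $(x,w)$ within $0.01$ of these values. Hence $w_j\in[\frac1{10},2]$, all separations are at least $\delta$, and

$$|y_j-y_l|\asymp d_{\max(j,l)}\ \ (j\ne l),\qquad|\dot y_j|\le C\eta_jd_j,\qquad|\dot w_j|\le C\eta_j,\qquad|\kappa|\le C\delta s_0^\beta.\tag{A.4}$$

Now choose $d_k=K^{k-1}\delta^{\lambda_k^*}$ for $k\ge1$, with $\lambda^*$ from Lemma B.1. All $\lambda_k^*$ are positive, so the sources stay in $\mathcal O$ when $\delta$ is small. Since $E_k(\lambda^*)\ge p-1$,

$$\eta_ks_{k-1}=\delta r_k^\beta s_k\le C\delta^p,\qquad1\le k\le N.\tag{A.5}$$

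The two configurations of the theorem are $y(0)$ and $y(\tau)$. They satisfy assertion 1.

**Step 2: Newton coordinates.** At time $\tau$, let the $a_j$ be independent with laws $P^{*w_j}$. For $0\le i\le N$, put

$$L_i(x)=\prod_{l>i}\frac{x-y_l}{d_l},\qquad Z_i=\sum_ja_jL_i(y_j).$$

The matrix $(L_i(y_j))$ is triangular. By (A.4), both it and its inverse are bounded. Newton's interpolation formula gives

$$\sum_ja_je^{\mathrm i\omega y_j}=\sum_{i=0}^Ns_iZ_i\;e_\omega[y_i,\dots,y_N],\tag{A.6}$$

where the brackets denote divided differences of $e_\omega(x)=e^{\mathrm i\omega x}$.

Write the characteristic function of $P$ as $\varphi_be^{\psi}$, where $\varphi_b$ belongs to $a^b$ and $e^\psi$ to $a^g+a^c$. Both $\varphi_b$ and $\psi$ are entire and bounded by $Ce^{C|u|}$, as are their first derivatives. With $f=\sum_i\xi_iL_i$,

$$\mathbb E e^{\mathrm i\xi\cdot Z}=Be^\Psi,\qquad B=\prod_j\varphi_b(f(y_j)),\qquad\Psi=\sum_jw_j\psi(f(y_j)).$$

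The time derivative of this expression is $He^\Psi$, where $H=\dot B+B\dot\Psi$.

**Step 3: the marginals move slowly.** Let $H_i(\xi)=H(0,\dots,0,\xi_i,\dots,\xi_N)$. We claim that

$$H_N=0,\qquad|H_{k-1}(\xi)|\le C\eta_ke^{C|\xi|}\quad(\xi\in\mathbb C^n,\ 1\le k\le N).\tag{A.7}$$

The first assertion holds because $L_N=1$ and $\sum_jw_j$ is constant.

For the second, let $f=\sum_{i\ge k-1}\xi_iL_i$. Since $f(y_j)$ involves only the factors $(y_j-y_l)/d_l$ with $l>j$, (A.4) gives

$$|f(y_j)|\le C|\xi|,\qquad\Big|\frac{d}{d\tau}f(y_j)\Big|\le C\eta_j|\xi|.$$

This controls the contributions of all sources with $j\ge k$. It also proves (A.7) for $k=1$, because $\eta_0=\eta_1$.

Let $k\ge2$. The disc $|z|\le d_k/2$ contains $y_0,\dots,y_{k-1}$, which lie in $|z|\le d_k/4$, and no other source. The polynomial $f$ depends only on the nodes $y_l$ with $l\ge k$. On the disc, therefore, $|f|\le C|\xi|$ and $|\partial_\tau f|\le C\eta_k|\xi|$. It remains to differentiate

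$$\sum_{j<k}w_j\psi(f(y_j))\qquad\text{and}\qquad\prod_{j<k}\varphi_b(f(y_j))$$

with $f$ held fixed.

On the boundary circle we have $|q|\asymp d_k^{k+1}s_k$ and $|q'/q|\le C/d_k$. Hence

$$|\kappa|\,|q|^{-\beta}\le C\eta_kd_k^{1-\beta}.\tag{A.8}$$

By (A.2), the derivative of the sum is

$$\frac\kappa{2\pi\mathrm i}\oint_{|z|=d_k/2}\psi(f)\Big(\frac{q'}q\Big)^{2-\beta}q^{-\beta}\,dz.$$

By (A.8), its modulus is at most $C\eta_ke^{C|\xi|}$.

The product is nontrivial only when $\beta=1$. Let $\varrho$ be the minimum of $|q|$ on the circle. For $|u|<\varrho$, the polynomial $q-u$ has exactly $k$ roots in the disc. The product of $\varphi_b\circ f$ over these roots is holomorphic in $u$ and bounded by $Ce^{C|\xi|}$.

At $u=0$ the roots have velocities $1/q'(y_j)$. The derivative we need is therefore $\kappa$ times the $u$-derivative of this product at $0$. Cauchy's estimate and (A.8) bound it by

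$$C|\kappa|\varrho^{-1}e^{C|\xi|}\le C\eta_ke^{C|\xi|}.$$

This proves (A.7).

The difference $H_i-H_{i+1}$ vanishes when $\xi_i=0$, so $G_i=(H_i-H_{i+1})/(\mathrm i\xi_i)$ is entire. Using the maximum principle where $|\xi_i|<1$, we obtain

$$H=\sum_{i<N}\mathrm i\xi_iG_i,\qquad|G_i(\xi)|\le C\eta_{i+1}e^{C|\xi|}.\tag{A.9}$$

Also $G_i(-\xi)=\overline{G_i(\xi)}$ for real $\xi$.

**Step 4: a velocity field.** Split $Z=Z^g+Z^b+Z^c$ according to the three parts of the amplitudes. The vector $Z^g$ has a Gaussian density $\gamma$ whose covariance $\Sigma$ and inverse covariance are bounded.

Let $h_i$ be the real function with

$$\int e^{\mathrm i\xi\cdot z}h_i(z)\,dz=G_i(\xi)e^{-\xi\cdot\Sigma\xi/2}.$$

In the inversion integral, shift $\xi$ by $-\mathrm i\Sigma^{-1}z$. By (A.9), this gives

$$|h_i(z)|\le C\eta_{i+1}e^{C|z|}\gamma(z).$$

Since $Z^b$ is bounded, the density $\gamma_U$ of $U=Z^g+Z^b$ satisfies $\gamma_U(z)\ge ce^{-C|z|}\gamma(z)$. Define

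$$V_i(Z)=\mathbb E\Big[\frac{h_i(U)}{\gamma_U(U)}\,\Big|\,Z\Big]\quad(i<N),\qquad V_N=0.$$

Explicitly, $V_i$ is the ratio of the convolutions of $h_i$ and $\gamma_U$ with the law of $Z^c$, so it is Borel in $(\tau,z)$. The conditional Jensen inequality gives, for $m\ge2$,

$$\|V_i(Z)\|_{L^m}\le C\eta_{i+1}\|e^{C|U|}\|_{L^m}\le Ce^{Cm}\eta_{i+1}.\tag{A.10}$$

As $U$ and $Z^c$ are independent, $\mathbb E[V_i(Z)e^{\mathrm i\xi\cdot Z}]=G_ie^\Psi$. Hence (A.9) gives

$$\partial_\tau\mathbb Ee^{\mathrm i\xi\cdot Z}=\mathbb E\big[\mathrm i\xi\cdot V(Z)\,e^{\mathrm i\xi\cdot Z}\big].$$

This is the continuity equation for the law of $Z$.

**Step 5: the coupling.** The superposition principle provides a random path $Z(\tau)$ with these laws and with $\dot Z=V(Z)$. Define $a(\tau)$ by inverting the triangular matrix of Step 2. At every time, the entries of $a(\tau)$ are independent with laws $P^{*w_j(\tau)}$.

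Let $S(\tau,\omega)$ denote the signal (A.6). By the Hermite–Genocchi formula, the divided differences and their derivatives in the nodes are bounded for $|\omega|\le\Omega$. Thus

$$\|\partial_\tau S\|_\infty\le C\sum_{i<N}s_i|V_i(Z)|+C\sum_{i\le l}s_i|\dot y_l|\,|Z_i|.$$

By (A.5) and (A.10), the first sum has $L^m$ norm at most $Ce^{Cm}\delta^p$.

In the second sum, $s_i|\dot y_l|\le C\delta r_l^\beta s_l\le C\delta^p$. For $l=0$ this uses $r_0=r_1$ and $s_0\le s_1$. Moreover, $\|Z_i\|_{L^m}\le Cm$, because the amplitudes have bounded exponential moments. Therefore $\Lambda=\|S(\tau,\cdot)-S(0,\cdot)\|_\infty$ satisfies

$$\|\Lambda\|_{L^m}\le Ce^{Cm}\tau\delta^p,\qquad m\ge2.\tag{A.11}$$

Take $T$ independent copies of $(a(0),a(\tau))$ as the columns of $(\mathbf A,\widehat{\mathbf A})$. Assertion 2 holds by construction. Markov's inequality with $m=2$ gives the first bound in assertion 3. For the second, apply it to

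$$\|\max_t\Lambda_t\|_{L^m}\le T^{1/m}\|\Lambda\|_{L^m},\qquad m=2+\sqrt{\log T}.\qquad\blacksquare$$

*Proof of Proposition 2.4.* Solve (A.1) up to $\tau=3$ with $d_k=K^{k-1}\delta$. Let $h=\lfloor\beta N/2\rfloor+1$. This equals $n$ for $\beta=2$ and $\lceil n/2\rceil$ for $\beta=1$.

The centred Gaussian vector $(\sum_ja_jy_j^i)_{0\le i<h}$ has covariance entries $\sum_jw_jy_j^{i+l}$. By (A.3), its law is the same at times $0$ and $3$. Couple the amplitudes at these times so that the two vectors are equal.

Taylor's formula then bounds the difference of the signals by $C\delta^h\sum_j(|a_j|+|\widehat a_j|)$. Thus (A.11) holds with $h$ in place of $p$, and we conclude as before. ∎

## Appendix B. Some estimations

**Lemma B.1.** *Let $N=n-1$, and let $E_k$ be given by (5.1). Then*

$$\max_{1\ge\lambda_1\ge\dots\ge\lambda_N\ge0}\ \min_{1\le k\le N}E_k(\lambda)=p_\beta(n)-1.$$

*If $m$ attains the maximum in (1.1), then a maximizer is given by $\lambda_l^*=1$ for $l\le m$ and $\lambda_l^*=\prod_{i=m}^{l-1}\frac{\beta i}{\beta i+1}$ for $l>m$.*

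*Proof.* For $1\le u\le N$, put

$$v_u=\sum_{l=u+1}^N\prod_{i=u}^{l-1}\frac{\beta i}{\beta i+1},\qquad t_u=\frac{v_u}{\beta u}.$$

Then $v_m=\max_uv_u=p_\beta(n)-1$ and $v_N=0$. The recursion $v_u=\frac{\beta u}{\beta u+1}(1+v_{u+1})$ can be written as

$$v_{u+1}-v_u=t_u-1,\qquad1\le u<N.\tag{B.1}$$

For the lower bound, note that

$$E_{k+1}-E_k=\beta k(\lambda_k-\lambda_{k+1})-\lambda_{k+1}.$$

At $\lambda^*$ this equals $-1$ for $k<m$ and $0$ for $k\ge m$. Hence $\min_kE_k(\lambda^*)=E_m(\lambda^*)=v_m$.

For the upper bound, maximality of $v_m$ gives $t_m\le1$. Whenever $t_u\le1$ and $u<N$, (B.1) gives $v_{u+1}\le v_u$ and thus $t_{u+1}\le t_u$. So $1\ge t_m\ge\dots\ge t_N=0$. There is therefore a random index $J\in\{m,\dots,N\}$ with $\mathbb P(J>u)=t_u$ for $m\le u\le N$.

It suffices to show that $\mathbb E\,E_J(\lambda)\le v_m$. By linearity, we need only check the extreme points $\lambda_l=\mathbf 1_{l\le u}$, $0\le u\le N$. For these,

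$$\mathbb E\,E_J(\lambda)=\beta u\,\mathbb P(J>u)+\mathbb E(u-J)_+.$$

- If $u\ge m$, this equals $v_u+\sum_{i=m}^{u-1}(1-t_i)=v_m$, by (B.1).
- If $1\le u<m$, it equals $\beta u$. Maximality and (B.1) give $t_{m-1}\ge1$, so $\beta u\le\beta(m-1)\le v_{m-1}\le v_m$.
- If $u=0$, it vanishes. ∎

**Lemma B.2.** *Let the $a_{j,t}\sim P_j$ be independent with finite means. With probability at least $1-1/T$, condition (2.4) holds for $\varepsilon=C\sqrt{\log(2T/\sigma)/T}$.*

*Proof.* Put $M=1+\sum_j\mathbb E|a_{j,1}|$. By Markov's inequality, with probability at least $1-1/(2T)$ the difference in (2.4) is $3MT$-Lipschitz in $\xi$ for the maximum norm.

Take a net of the cube $\max_j|\xi_j|\le1/\sigma$ with mesh $1/(3MT^2)$ and at most $(CT^2/\sigma)^n$ points. At each point of the net, Hoeffding's inequality bounds the probability of a deviation above $\varepsilon/2$ by $4e^{-T\varepsilon^2/16}$.

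If the constant in $\varepsilon$ is large, these probabilities sum to at most $1/(2T)$. Passing from the net to the cube adds at most $1/T\le\varepsilon/2$. ∎
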